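# Repairing Deterministic Finite Automata from Smallest Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a learner is given a deterministic finite automaton (DFA) with $n$ states and input alphabet $\Sigma$ in which at most $d$ transitions or acceptance labels are wrong. We show that the intended language can be identified from $O(d^4\log^2(|\Sigma|n))$ smallest counterexamples. The algorithm is deterministic, does not know $d$, and uses only hypotheses with at most $n$ states. Its running time is polynomial in $|\Sigma|n$, with an exponent independent of $d$. Earlier methods give either a bound at least linear in $n$ or a running time exponential in $d$. We also show that $\Omega(d\log n)$ counterexamples are necessary. The choice of teacher is essential: with membership queries, hypotheses of polynomial size, and counterexamples that are merely shortest, one wrong transition can force $\Omega(\sqrt n/\log^3 n)$ queries.

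## 1 Introduction

In exact learning, an algorithm has to identify a target language by questioning a teacher. A *membership query* asks whether a word belongs to the target. An *equivalence query* proposes a hypothesis, and the teacher either accepts it or returns a word that it misclassifies. The learner succeeds when a hypothesis is accepted. Angluin proved that DFAs are learnable in polynomial time from both kinds of queries together [1], but not from equivalence queries alone [2].

Equivalence queries do suffice if the teacher always returns the *smallest* counterexample. For a target with $n$ states, Ibarra and Jiang [9] used $|\Sigma|n^3$ such counterexamples. Birkendorf, Böker and Simon [3] reduced this to $|\Sigma|n^2$ with their algorithm `REDIRECT`, and proved a lower bound of order $|\Sigma|n\log n$. Their algorithm blames each counterexample on one edge of the hypothesis and then redirects that edge. This suggests the following question.

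> If the learner starts from a DFA in which only a few edges need to be redirected, do a few smallest counterexamples suffice for an efficient repair?

To make this precise, let $M_0$ be a known DFA with state set $Q$, where $|Q|=n$. Its *entries* are the elements of $E=Q\times(\Sigma\cup\{\#\})$. For $a\in\Sigma$, entry $(q,a)$ holds the $a$-successor of $q$. Entry $(q,\#)$ tells whether $q$ is accepting. We put $N=|E|=(|\Sigma|+1)n$. The target $M_*$ is an unknown DFA on the same state set, with an arbitrary initial state. An entry is *faulty* if $M_0$ and $M_*$ differ in it. We assume that at most $d$ entries are faulty, where $1\le d\le N$. Neither automaton has to be minimal, and both may have unreachable states.

Problems of this kind are studied under the name of *theory revision* [14, 6]. The goal there is a number of queries polynomial in the number of faults and in the logarithm of the size of the given object. This goal has been reached for several classes of propositional formulas, and the survey [7] lists finite automata among its open problems. Reference automata are also used in *adaptive* automata learning [8, 11], with large savings in experiments. The general query bound of [11], however, is polynomial in the number of states and does not involve the distance to the target.

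Repair from smallest counterexamples does not seem to have been studied. The best bound we know follows from the journal version of [3], which learns every finite class $\mathcal F$ from $\lfloor\log|\mathcal F|\rfloor$ smallest counterexamples. This gives $O(d\log N)$ counterexamples, but it enumerates all possible targets and takes time $N^{O(d)}$.

Our main result, Theorem 3.3, is an algorithm `REPAIR` that needs $O(d^4\log^2N)$ smallest counterexamples and time $N^{O(1)}$. It returns a DFA equivalent to $M_*$; it does not locate the faulty entries. The polynomial in the time bound has high degree, and we make no attempt to lower it. Section 4 shows that the logarithmic dependence on $n$ cannot be removed, and that no bound polynomial in $d$ and $\log n$ holds for Angluin's teacher with hypotheses of polynomial size.

The blame argument of [3] requires that the access words of the hypothesis are already known to be minimum representatives of their classes. This can fail for $M_0$, since one fault may send the target into a quite different part of the automaton. We therefore proceed in three stages.

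1. The minimum representatives discovered so far are divided into $O(d)$ regions, in each of which $M_*$ follows $M_0$. A region is described by a constant number of parameters, so all candidates can be tried.
2. Each candidate keeps weights on the suspicious entries of $M_0$. It uses paths of small weight to predict the label of a word from the label of a smaller word.
3. An averaging argument shows that the words left without a prediction lie below only $O(d)$ prefixes per region. Each of these prefixes is handled separately.

Several ingredients are borrowed. The automata $H_w$ in Section 2 are a version of the partially correct subdiagrams of [3]; see also Porat and Feldman [13]. The weight updates are adapted from Littlestone's Winnow [12]. The vote among predictors that may abstain follows Blum [4] and Freund et al. [5]. Kosoy [10] predicts automatic and other repetitive sequences by voting among earlier positions to copy from, without a reference automaton.

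We use two orderings of words. The lexicographic ordering $<_{\rm LEX}$ is the dictionary order, in which a word precedes its extensions. The *canonical* ordering $<$ compares lengths first and breaks ties lexicographically. "Smallest" always refers to $<$. Note that $y<x$ implies $uyz<uxz$. We write $\lambda$ for the empty word, $w^+$ for the canonical successor of $w$, and $M(w)\in\{0,1\}$ for the label that a DFA $M$ gives to $w$. Logarithms are binary.

Since $n$ enters our bound only logarithmically, the model covers other modifications as well. One may take for $M_0$ the disjoint union of polynomially many reference automata, or of copies of one automaton. One may also add spare states, each of which costs at most $|\Sigma|+1$ faults when the target uses it.

## 2 Certified Words and Weighted Trees

Let $f:\Sigma^\star\to\{0,1\}$ be a labeling that is revealed in canonical order. *At time $w$*, the labels of all words smaller than $w$ are known.

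We consider two kinds of *claims* about $f$.

- A *rule* $x\to y$, where $y<x$, applies to every word $xz$ and predicts the label $f(yz)$ for it.
- A *fact* $x\mapsto b$, where $b\in\{0,1\}$, applies only to $x$ and predicts $b$.

The prediction of a claim for $w$ is available at time $w$. A claim is *refuted at time $w$* if it predicts wrongly for some word smaller than $w$.

A word $x$ is *certified at time $w$* if all rules $x\to y$ are refuted at that time. In other words, the known labels prove that $x$ is the smallest word in its Nerode class. Let $R_w$ be the set of these words.

**Lemma 2.1**

1. *$R_w$ contains $\lambda$, is prefix-closed, and is contained in $R_{w^+}$.*
2. *If $x\notin R_w$, then the smallest $s$ for which $x\to s$ is unrefuted at time $w$ belongs to $R_w$.*
3. *If a DFA $M$ agrees with $f$ on all words smaller than $w$, then each $x\in R_w$ is the smallest word leading to its state in $M$. In particular, distinct words of $R_w$ lead to distinct states.*

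**Proof.**

1. There is no rule with left side $\lambda$, and refuted rules stay refuted. If $x\to y$ is unrefuted, then so is $xa\to ya$ for every letter $a$. This gives prefix closure.
2. Suppose that some rule $s\to s'$ is unrefuted. Then $xz<w$ implies $sz<w$, and hence $f(xz)=f(sz)=f(s'z)$. So $x\to s'$ is unrefuted, contrary to the choice of $s$.
3. If some $y<x$ leads to the same state as $x$, then $x\to y$ is unrefuted. ∎

Denote the word $s$ in part 2 by $s_w(x)$. We define a DFA $H_w$ with state set $R_w$ and initial state $\lambda$. The $a$-successor of $r$ is $ra$ if $ra\in R_w$, and $s_w(ra)$ otherwise. State $r$ is accepting iff $r<w$ and $f(r)=1$. Note that every certified word other than $\lambda$ is smaller than $w$.

**Lemma 2.2**

1. *$H_w$ agrees with $f$ on all words smaller than $w$.*
2. *If $f(w)=H_w(w)$, then $R_{w^+}=R_w$ and $H_{w^+}=H_w$.*
3. *If $|R_t|\le n$, then at most $|\Sigma|n^2+1$ words $w\le t$ satisfy $f(w)\ne H_w(w)$.*

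**Proof.**

1. We use induction on $x<w$. A word $x\in R_w$ leads to state $x$ and is classified correctly. Otherwise $x=raz$ with $r\in R_w$ and $ra\notin R_w$. For $s=s_w(ra)$ we get $H_w(x)=H_w(sz)=f(sz)=f(x)$.
2. Now $H_w$ agrees with $f$ below $w^+$. Lemma 2.1 gives $|R_{w^+}|\le|R_w|$, so the two sets are equal. Each rule $ra\to s_w(ra)$ stays unrefuted, because its two sides lead to the same state of $H_w$. Thus no transition changes. No acceptance label changes either.
3. Let $w\neq\lambda$ be such a word. Then $w\notin R_w$, and as in part 1 we have $w=raz$ and $H_w(w)=f(sz)$. So $w$ is the first word on which the rule $ra\to s$ fails. There are at most $|\Sigma|n^2$ such rules with $r,s\in R_t$. ∎

We now extract claims from $M_0$. Fix a word $u$, a state $p\in Q$, and nonnegative *weights* $\omega(e)$ for $e\in E$. The intended meaning is that $u$ leads $M_*$ to $p$, and that heavy entries are suspected of being faulty.

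The *path* of a word $v$ is the set of entries that $M_0$ uses when it reads $v$ from $p$. The path of $v\#$ also contains the acceptance entry of the state reached. We write $\omega(v)$ and $\omega(v\#)$ for the total weights of these sets, and $\omega(E)$ for the total weight of all entries. The weight of a word is at least the weight of each of its prefixes.

The *tree* $T\subseteq\Sigma^\star$ is defined by going through the words in canonical order. It contains $\lambda$. It contains $va$ iff $v\in T$, $\omega(va)\le1$, and no smaller word of $T$ leads $M_0$ from $p$ to the same state as $va$. Thus $T$ is prefix-closed, and its words lead to distinct states.

An *arc* is a string $va$ with $v\in T$ and $a\in\Sigma\cup\{\#\}$. The *bundle* of $(u,p,\omega)$ contains one claim for each arc $va\notin T$ with $\omega(va)\le1$.

- If $a\in\Sigma$, there is a unique $v'\in T$ leading to the same state as $va$, and $v'<va$. The claim is $uva\to uv'$. Its *support* is the union of the paths of $va$ and $v'$.
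- If $a=\#$, the claim is $uv\mapsto b$, where $b$ is the label that $M_0$ gives to $v$ when started in $p$. Its *support* is the path of $v\#$.

At most one claim of a bundle applies to any word. Every support has total weight at most $2$, and each of its entries has weight at most $1$.

**Lemma 2.3** *Let $f=M_*$, and suppose that $u$ leads $M_*$ to $p$. Then the support of every refuted claim of the bundle contains a faulty entry.*

**Proof.** If the support contains no faulty entry, then $M_*$, started in $p$, follows the paths in question exactly as $M_0$ does. So the claim is true. ∎

The next lemma shows that the words missed by a bundle lie below few prefixes. Its proof is the usual threshold rounding of a fractional cut.

**Lemma 2.4 (Exit Lemma)** *There is a set $X$ of at most $2\omega(E)$ arcs, each of weight greater than $1/2$, with the following property. For every $y\in\Sigma^\star$, a claim of the bundle applies to $uy$, or $y\#$ has a prefix in $X$.*

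**Proof.** For $\theta\in[1/2,1]$, let $X_\theta$ be the set of arcs $va$ with $\omega(v)\le\theta<\omega(va)$. For a fixed arc, the values of $\theta$ with this property form an interval of length at most $\omega(e)$, where $e$ is the last entry that the arc uses. Distinct arcs have distinct last entries. Hence
$$\int_{1/2}^{1}|X_\theta|\,d\theta\le\omega(E),$$
and we can choose $X=X_\theta$ of size at most $2\omega(E)$.

Given $y$, let $v$ be its longest prefix in $T$, and let $a$ be the next symbol of $y\#$. If $\omega(va)\le1$, the claim for the arc $va$ applies to $uy$. Otherwise $\omega(va)>\theta$, and the shortest prefix of $va$ with weight greater than $\theta$ belongs to $X$. ∎

We call the members of $X$ *exits*. They are used only in the analysis.

## 3 The DFA Repair Algorithm

We first describe a procedure `PREDICT`, which goes through all words in canonical order and predicts each label before seeing it. `REPAIR` will simulate `PREDICT` in polynomial time, at the cost of one counterexample per mistake.

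Let $\infty$ be a new letter, greater than all letters of $\Sigma$. For strings $\alpha,\beta$ over $\Sigma\cup\{\infty\}$ put
$$[\alpha,\beta)=\{x\in\Sigma^\star\mid\alpha\le_{\rm LEX}x<_{\rm LEX}\beta\}.$$
In particular, $[u,u\infty)$ is the set of words with prefix $u$.

A *guess over $R_w$* is a tuple $g=(u,p,\alpha,\beta,D)$ with
$$u\in R_w,\qquad p\in Q,\qquad \alpha,\beta\in\{r,\,r\infty\mid r\in R_w\},\qquad D\in\{1,\dots,N\}.$$
It expresses three assumptions: $u$ leads $M_*$ to $p$; the certified words in $[\alpha,\beta)$ are reached from $u$ without meeting a fault; and at most $D$ entries are faulty.

Each guess has its own weights, initially $1/N$ on every entry, and hence its own tree $T$ and its own bundle. The *words of $g$* are $u$ and all $uva$ with $v\in T$ and $a\in\Sigma$. The weights are maintained by procedure `ADJUST` in Table 1, where $\ell=\lceil\log(2N)\rceil$. A guess is *alive* from its creation until `ADJUST` discards it.

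A *specialist* is a bundle or a single claim. It applies to a word if one of its claims does, and it is refuted if one of its claims is. `PREDICT` keeps a *pool* of unrefuted specialists, each with a positive *credit*. The pool is initially empty. Choices left open in Table 1 are made in a fixed deterministic way.

---

**Step 1** Compute $R_w$ and $H_w$. Create all guesses over $R_w$ that have not been created before.

**Step 2** Call `ADJUST`$(g)$ for every guess $g$ that is alive.

**Step 3** Let $P_w$ be the set of all words of alive guesses. Consider the bundles of the alive guesses, all rules $x\to y$ with $x,y\in P_w$, and all facts $x\mapsto b$ with $x\in P_w$. Insert each of these specialists with credit $1$, unless it is refuted or already in the pool.

**Step 4** Let $b$ be the label that gets the larger total credit from the specialists in the pool that apply to $w$. In case of a tie, let $b=H_w(w)$. If $f(w)=b$ would give $|R_{w^+}|>n$, predict $H_w(w)$. Otherwise predict $b$.

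**Step 5** Receive $f(w)$. Remove the specialists that predicted wrongly for $w$. If the prediction in Step 4 was wrong, double the credits of the specialists that predicted correctly for $w$.

**Procedure** `ADJUST`$(g)$, for $g=(u,p,\alpha,\beta,D)$:

Perform the following operations until none applies, recomputing the tree and the bundle after each. Stop and discard $g$ as soon as the number of its operations, counted over all rounds, exceeds $11D\ell$.

**A1** If $\omega(E)>8D$, halve all weights.

**A2** If $uv\in R_w\cap[\alpha,\beta)$ and $\omega(v)>1/2$, set all weights on the path of $v$ to $0$.

**A3** If a claim of the bundle is refuted at time $w$, double all weights in its support.

*Table 1: Round $w$ of procedure* `PREDICT`

---

As long as $|R_w|\le n$, at most $4n^4N$ guesses are created. Each runs through $O(N\ell)$ weight functions, and each weight function contributes one bundle and at most $N$ words. So the total number of specialists ever inserted is at most some $S=N^{O(1)}$ that does not depend on $f$.

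**Lemma 3.1** *Let $f=M_*$. For each specialist, there are at most $\log S$ rounds in which it is in the pool and predicts correctly while* `PREDICT` *makes a mistake.*

**Proof.** By Lemma 2.1 we always have $|R_w|\le n$. If Step 4 overrules the vote $b$, then $b\ne f(w)$, and also $b\ne H_w(w)$ by Lemma 2.2. The prediction is then correct.

Hence `PREDICT` has followed the vote whenever it makes a mistake. The credit removed in Step 5 is then at least the credit gained by doubling. So the total credit grows only through insertions and never exceeds $S$. A credit starts at $1$ and never decreases, so it is doubled at most $\log S$ times. ∎

For a finite set $C$ of words, define a labeling $f_C$ by running `PREDICT` as follows. In rounds $w\notin C$, give it its own prediction as the label. In rounds $w\in C$, give it the opposite label.

**Lemma 3.2** *Let $C$ consist of the first $j\geq 0$ words on which* `PREDICT` *errs when run on $M_*$. Then $f_C$ is computed by a DFA with at most $n$ states. Given $M_0$ and $C$, such a DFA can be found in time polynomial in $N$ and the total length of the words in $C$.*

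**Proof.** By induction on the rounds, $f_C$ agrees with $M_*$ up to and including the last word of $C$. After that word, Step 4 and Lemma 2.2(2) keep the number of certified words at most $n$. So $|R_w|\le n$ throughout the run on $f_C$.

Call round $w$ *quiet* if $w\notin C$ and every specialist in the pool that applies to $w$ predicts $H_w(w)$. In a quiet round the label is $H_w(w)$, and Step 5 does nothing. Steps 1 to 3 of the next round do nothing either. Indeed, $R_w$ and $H_w$ are unchanged by Lemma 2.2, and the bundles of the alive guesses, which are all in the pool, are still unrefuted.

If round $w\notin C$ is not quiet, then a specialist is removed or $f_C(w)\ne H_w(w)$. By Lemma 2.2(3), at most $j+S+|\Sigma|n^2+1$ rounds are therefore not quiet. After the last of them, $H_w$ stays fixed and computes $f_C$.

Quiet rounds can be skipped. Suppose that Steps 1 to 3 of round $w$ have been executed. The next round that is not quiet is the smallest word $c\ge w$ that belongs to $C$ or on which a claim in the pool fails under the labeling $H_w$. No claim in the pool fails below $w$. A fact is checked by evaluating $H_w$. A rule $x\to y$ first fails on $xz$, where $z$ is the smallest word, if any, that distinguishes the states reached by $x$ and $y$. This word has length less than $n$ and is found by breadth-first search on pairs of states. Since the words in $P_w$ are shorter than $2n$, all words that occur have polynomial length.

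It remains to execute the other steps. Changing the label of $w$ in $H_w$, if necessary, gives a DFA $M$ with at most $n+|w|+1$ states that agrees with the labels below $w^+$. The same search, carried out in $M$, decides whether a claim is refuted at time $w^+$. By Lemma 2.1(2,3), the set $R_{w^+}$ is found by testing the rules between the smallest access words of the states of $M$. Testing the rules $ra\to s$ with $r,s\in R_{w^+}$ then gives $H_{w^+}$. This also implements the test in Step 4. Everything else takes polynomially many operations on numbers with polynomially many bits. ∎

Algorithm `REPAIR` starts with $C=\emptyset$. It repeatedly submits the DFA for $f_C$ from Lemma 3.2 and adds the counterexample to $C$, until the teacher accepts.

Its analysis rests on the following property of the run of `PREDICT` on $M_*$, which we prove after the theorem.

> **Covering property.** The rounds can be divided into $O(d^2\log N)$ intervals, called *epochs*, as follows. For each round $t$ there are $O(d^2)$ specialists that are unrefuted at time $t$, are in the pool after Step 3 of the first round of the epoch of $t$, and together apply to every word.

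**Theorem 3.3** *If at most $d$ entries of $M_0$ are faulty, then* `REPAIR` *finds a DFA equivalent to $M_*$ from $O(d^4\log^2N)$ smallest counterexamples. It runs in time polynomial in $N$, and all its hypotheses have at most $n$ states.*

**Proof.** Let $C$ consist of the first $j$ mistakes of `PREDICT` on $M_*$. The runs on $f_C$ and on $M_*$ coincide until the next mistake, where the two labelings differ. So that mistake is the smallest counterexample. If there is no further mistake, then $f_C=M_*$. By induction, the counterexamples received by `REPAIR` are exactly the mistakes of `PREDICT`.

Fix a round $t$. In every earlier round of its epoch, one of the $O(d^2)$ specialists from the covering property is in the pool and predicts correctly. By Lemma 3.1, only $O(d^2\log S)$ of these rounds are mistakes. This holds for every $t$, so each epoch contains $O(d^2\log N)$ mistakes. The total is $O(d^4\log^2N)$.

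A smallest counterexample between two DFAs with at most $n$ states is shorter than $2n$, and $d\le N$. The remaining assertions thus follow from Lemma 3.2. ∎

We turn to the covering property. For the rest of this section, $f=M_*$.

Let $U_w$ consist of $\lambda$ and all words of $R_w$ whose computation in $M_*$ ends with a faulty transition. Certified words lead $M_*$ to distinct states, so $|U_w|\le d+1$.

Sort the strings $u$ and $u\infty$, for $u\in U_w$, lexicographically. With each pair $\alpha,\beta$ of neighbours we associate the guess $(u,p,\alpha,\beta,d)$. Here $u$ is the longest word of $U_w$ with $u\le_{\rm LEX}\alpha$ and $\beta\le_{\rm LEX}u\infty$, and $p$ is the state to which $u$ leads $M_*$. Let $G_w$ be the set of these guesses. Their intervals $[\alpha,\beta)$ partition $\Sigma^\star$, and for every word in $[\alpha,\beta)$, the word $u$ is its longest prefix in $U_w$. The algorithm does not know $G_w$, but it has created all its members by round $w$.

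**Lemma 3.4** *$G_w$ has at most $2d+1$ members and changes at most $d$ times. At most $3d+1$ guesses ever belong to it.*

**Proof.** Initially $U_\lambda=\{\lambda\}$, and there is one guess. The set $U_w$ only grows. Insert its new words one at a time, shorter words first if several appear in the same round. Since the sets $R_w$ are prefix-closed, a new word $u$ is not a prefix of any word inserted before. So $u$ and $u\infty$ fall between the same two old neighbours. One guess is replaced by three, and all others are unchanged. There are at most $d$ insertions. ∎

**Lemma 3.5** *A guess in $G_w$ performs at most $11d\ell$ operations up to and including round $w$. In particular, it is alive after that round.*

**Proof.** Let the guess be $(u,p,\alpha,\beta,d)$, and consider a word $uv\in R_w\cap[\alpha,\beta)$. Its prefixes longer than $u$ are certified but do not belong to $U_w$. So $M_*$ reads $v$ from $p$ without using a faulty entry, and $M_0$ follows the same path. Since earlier certified sets are contained in $R_w$, operation A2 has not touched a faulty entry up to round $w$.

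Let $a_1,a_2,a_3$ count the operations A1, A2, A3 up to an arbitrary moment in this period. The total weight starts at $1$. Operation A1 lowers it by more than $4d$, operation A2 lowers it by more than $1/2$, and operation A3 raises it by at most $2$. Therefore
$$4d\,a_1+\tfrac12a_2\le1+2a_3.\tag{1}$$

Next consider
$$\Phi=\sum_{e\text{ faulty}}\log\bigl(N\omega(e)\bigr).$$
Initially $\Phi=0$. No weight ever exceeds $2$, so $\Phi\le d\ell$. Operation A1 lowers $\Phi$ by at most $d$, and A2 leaves it unchanged. By Lemma 2.3, A3 raises it by at least $1$. Therefore
$$a_3-d\,a_1\le d\ell.\tag{2}$$

From (1) and (2) we get $a_3\le d\ell+\frac14+\frac12a_3$. Since $a_3$ is an integer, $a_3\le2d\ell$. By (1) again, $a_1+a_2\le2+4a_3$. The total is at most $10d\ell+2\le11d\ell$. ∎

Define an *epoch* as a maximal interval of rounds in which the set $G_w$ is constant and the weights of its members, taken after Step 2, are constant. By Lemmas 3.4 and 3.5, the number of epochs is at most
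$$1+d+(3d+1)\cdot11d\ell=O(d^2\log N).$$

The set $R_w$ may grow many times during an epoch. The main point of the last lemma is that every word certified during an epoch already occurs in one of the trees when the epoch begins.

**Lemma 3.6** *Let $t$ be a round, and let $w$ be the first round of its epoch. There are at most $(2d+1)(16d+1)$ specialists that are unrefuted at time $t$, are in the pool after Step 3 of round $w$, and together apply to every word.*

**Proof.** Let $G=G_t=G_w$. After Step 2 of round $t$, every $g\in G$ is alive and none of its operations applies. So its bundle is unrefuted and its total weight is at most $8d$. By the Exit Lemma, it has a set $X_g$ of at most $16d$ exits. Its tree, bundle and words are the same as in round $w$.

We claim that for every word $x$ there is a guess $g=(u,p,\alpha,\beta,d)\in G$ for which one of the following holds:

(a) a claim of the bundle of $g$ applies to $x$;

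(b) $x=uv$ with $v\#\in X_g$;

(c) $x$ has a prefix $uva\notin R_t$ with $va\in X_g$ and $a\in\Sigma$.

Let $r$ be the longest prefix of $x$ in $R_t$, and choose $g$ so that $r\in[\alpha,\beta)$. Then $r=ur'$ for some $r'$, so $u$ is a prefix of $x$. If (a) and (b) fail, the Exit Lemma gives a prefix $uva$ of $x$ with $va\in X_g$ and $a\in\Sigma$. If this prefix were in $R_t$, it would be a prefix of $r$. Then $\omega(r')\ge\omega(va)>1/2$, and operation A2 would apply to $r$. Hence (c) holds.

Now apply the claim to a word $x\in R_t$. All prefixes of $x$ are certified. So (c) is impossible, and no unrefuted rule applies to $x$. What remains is (b), or (a) with a fact. In both cases $x=uv$ with $v$ in the tree of $g$. We conclude that
$$R_t\subseteq P_w.\tag{3}$$

For each $g\in G$ we select the following specialists:

- the bundle of $g$;
- the fact $uv\mapsto M_*(uv)$, for each exit $v\#$;
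- the rule $uva\to s_t(uva)$, for each exit $va$ with $a\in\Sigma$ and $uva\notin R_t$.

These are at most $(2d+1)(16d+1)$ specialists. They are unrefuted at time $t$, and by the claim one of them applies to each word. The left sides of the selected facts and rules are words of guesses in $G$, so they belong to $P_w$. The right sides of the rules belong to $P_w$ by Lemma 2.1(2) and inclusion (3). All selected specialists are unrefuted at time $w\le t$, so they are in the pool after Step 3 of round $w$. ∎

This establishes the covering property and completes the proof of Theorem 3.3.

## 4 Lower Bounds for Repairing DFAs

All learners in this section are deterministic but may use unlimited time.

We use the following consequence of the SC-dimension bound of [3]. If every subset of a finite set $Z$ of words is a possible target language, then every learner needs at least $|Z|$ smallest counterexamples in the worst case.

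**Theorem 4.1** *Let $|\Sigma|\ge2$, $n\ge4$ and $1\le d\le n/2$. There is a DFA $M_0$ with $n$ states for which repairing $d$ faults requires $d\lfloor\log(n/2)\rfloor$ smallest counterexamples.*

**Proof.** Let $m=\lfloor\log(n/2)\rfloor$. The states are $c_0,\dots,c_{d-1}$, all bit strings $b_1\cdots b_m$, and as many unreachable states as are needed to make $n$. The initial state is $c_0$. The accepting states are the strings with $b_1=1$. Letter $1$ leads from $c_j$ to $c_{j+1}$ for $j<d-1$. Letter $0$ leads from $b_1\cdots b_m$ to $b_2\cdots b_m0$. All other edges lead to $0^m$.

If the edge $(c_j,0)$ is redirected to $b_1\cdots b_m$, then $1^j0^i$ is accepted iff $b_i=1$, for $1\le i\le m$. Thus $d$ redirections can produce any subset of $Z=\{1^j0^i\mid0\le j<d,\ 1\le i\le m\}$ as the target language. ∎

We next show that Theorem 3.3 depends on how the teacher chooses among the shortest counterexamples. The proof combines Angluin's method of approximate fingerprints [2] with the standard polynomial test for equality of strings.

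**Theorem 4.2** *Let $\pi$ be a prime and $m\ge2$. There is a DFA $M_0$ over $\{0,1\}$ with $\Theta(m\pi^2)$ states that has the following property. A learner using membership queries, and equivalence queries with DFAs of fewer than $2^m$ states, needs at least $\pi/m$ queries to repair one faulty edge. This holds even if every counterexample has minimum length.*

**Proof.** For $\tau\in\{0,\dots,\pi-1\}$ let
$$L_\tau=\Bigl\{xy\ \Big|\ x,y\in\{0,1\}^m,\ \sum_{i=1}^m(x_i-y_i)\tau^{i-1}\equiv0 \pmod\pi\Bigr\},$$
where $0^0=1$. A DFA $A_\tau$ with $\Theta(m\pi)$ states accepts $L_\tau$ by storing the position and the partial sum.

Attach these DFAs to a chain of $1$-edges so as to obtain a DFA $M_0$ for $K=\bigcup_\tau1^{\tau+1}0L_\tau$. The $0$-edge of its initial state leads to a rejecting sink. Redirecting this edge to the initial state of $A_\tau$ gives the target $K_\tau=K\cup0L_\tau$.

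The teacher answers according to the language
$$J=K\cup\{0xx\mid x\in\{0,1\}^m\}.$$
A target $K_\tau$ can differ from $J$ only on words $0xy$ with $x,y\in\{0,1\}^m$ and $x\ne y$. On each such word at most $m-1$ targets differ from $J$, because a nonzero polynomial of degree less than $m$ has at most $m-1$ roots modulo $\pi$.

A hypothesis with fewer than $2^m$ states sends two distinct words $0x$ and $0x'$, with $x,x'\in\{0,1\}^m$, to the same state. It therefore differs from $J$ on $0xx$ or on $0x'x$. The teacher returns a shortest word $c$ on which the hypothesis differs from $J$. Then $|c|\le2m+1$, and all targets agree with $J$ on shorter words. So $c$ is a shortest counterexample for every target that agrees with $J$ on $c$.

Each answer, to a query of either kind, thus excludes at most $m-1$ values of $\tau$. After at most $\pi/m$ queries, some target is still consistent with all answers, and no hypothesis has been accepted. ∎

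With $m=\lceil\log^2\pi\rceil$, the number $2^m$ grows faster than every polynomial in the size $n$ of $M_0$. A learner with hypotheses of polynomial size then needs $\Omega(\sqrt n/\log^3n)$ queries. On the same instances, `REPAIR` needs $O(\log^2n)$ smallest counterexamples and no membership queries.

For a fixed alphabet with at least two letters and $d\le n/2$, Theorem 4.1 and the enumeration bound from the introduction show that repair with unlimited time takes $\Theta(d\log n)$ smallest counterexamples. In polynomial time we have obtained $O(d^4\log^2n)$. Whether a polynomial-time algorithm can attain $O(d\log n)$ remains open.
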